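# Exact Sparse Recovery with ReLU Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are widely used to solve inverse problems, and compressed sensing is the basic test case. Convex programming recovers every $s$-sparse vector in $\mathbb R^n$ exactly from $O(s\log(en/s))$ dense random measurements. The known ReLU networks for such measurements either leave an error or have no polynomial size bound.

In this work, we construct a polynomial-size ReLU network that recovers every $s$-sparse vector exactly, and stably under noise, from that many random sign measurements. Its depth is $s\cdot\mathrm{polylog}(n)$, which we prove optimal up to logarithmic factors. We then show that Gaussian measurements behave differently. A polynomial-time arithmetic algorithm that outputs an exact network for them, of any depth, would break learning parity with noise over large fields. Finally, we prove an unconditional superpolynomial gap between the two ensembles at small depth.

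## 1 Introduction

**Sparse recovery.** Compressed sensing reconstructs an $s$-sparse vector $x\in\mathbb R^n$ from $y=Ax\in\mathbb R^m$. If $A$ has independent Gaussian or random sign entries and $m\ge Cs\log(en/s)$, then $\ell_1$-minimization returns $x$ exactly, and its error under noise is proportional to the noise [CT06, Don06]. The two ensembles are usually treated as interchangeable [DT09].

**Networks as decoders.** Since [GL10], the solver has often been replaced by a feedforward network.

**Definition 1** (ReLU network). Let $\phi(v)=\max\{v,0\}$, applied entrywise. A network of depth $L\ge1$ is a map
$$F(y)=W_{L+1}\phi(W_L\cdots\phi(W_1y+b_1)\cdots+b_L)+b_{L+1}.$$
Its width is the largest number of neurons in a hidden layer. Its size is the total number of hidden neurons.

**Definition 2** (Exact decoder). $F$ is an exact decoder for $A$ if $F(Ax)=x$ for all $s$-sparse $x$.

Unrolled solvers have error bounds that decay with depth but never reach zero [CLWY18, CAH22]. Bamberger, Heckel and Krahmer [BHK23] show that two hidden layers achieve any relative error $\delta>0$, and note that they obtain neither a construction nor a width. Every continuous piecewise linear decoder has an exact representation with two hidden layers [BHR+26], but this gives no polynomial size bound. To our knowledge, the following question has remained open.

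*Do the standard dense random matrices have exact decoders of polynomial size, and how deep must they be?*

**Masks and Hessian ratios.** A related argument appears in the analysis of ReLU regression by Deng, Song and Xie [DSX23]. They factor the derivatives through a masked product $A_2\,\mathrm{diag}(\mathbf 1[A_1x])A_1$. The mask jumps, so they give up continuity of the Hessian. Following [LLH+23], they ask only that Hessians at different masks agree up to a bounded ratio, and deduce that Newton steps shrink the loss.

Like them, we take Newton steps, here with the support as the mask. A bounded Hessian ratio lets a greedy Newton method finish in $O(s)$ steps. The masked product then shows what prevents a network from taking those steps. Its slopes are polynomials in its weights, while a Newton step divides by a determinant that depends on the support. We remove this division for random integer matrices, and show that it is a real obstacle for Gaussian ones.

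Our contributions are as follows.

- For random signs, and for Gaussians rounded to a fixed precision, we construct in polynomial time an exact and stable decoder of depth $s\cdot\mathrm{polylog}(n)$.
- We prove that every polynomial-size exact decoder for these matrices has depth $\Omega(s/\log n)$.
- For unrounded Gaussians, we rule out efficient arithmetic constructions at every depth under a cryptographic assumption. We also separate Gaussians from signs unconditionally.

**Roadmap.** Section 2 fixes notation and Section 3 describes the model. Section 4 treats integer measurements and Section 5 treats Gaussian measurements. Section 6 reviews related work and Section 7 concludes. The appendix contains the formal statements and proofs.

## 2 Preliminary

Throughout, $2\le s\le m\le n/2$ and $T:=160s$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{adj}$ for the adjugate. The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ consists of those indexed by $S\subseteq[n]$. Let $H_S:=A_S^\top A_S$ and $A_S^+:=H_S^{-1}A_S^\top$. Let $\Pi_S$ be the orthogonal projector onto the orthogonal complement of the range of $A_S$.

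## 3 Model Overview

Section 3.1 defines the ensembles and a weaker notion of recovery. Section 3.2 gives the factorization of the Jacobian.

### 3.1 Our Model

**Definition 3** (Ensembles). A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. A *random integer matrix* has i.i.d. entries distributed as a fixed integer-valued, symmetric, subgaussian variable $\xi$ with $\Pr[\xi=1]>0$. The constants $c,C>0$ may depend on $\xi$.

Random signs are an example. So is $2^kg$ rounded to the nearest integer, for standard Gaussian $g$ and fixed $k$.

**Definition 4** (Weak decoder). $F$ is a weak decoder for $A$ if, for every $S$ with $|S|=s$, we have $F(Ax)=x$ on a set of $x\in\mathbb R^S$ of positive Lebesgue measure.

For instance, it is enough to recover the signals whose nonzero entries lie in $[1,2]$.

### 3.2 Jacobian of the network

**Lemma 5** (Masked product). For $0/1$ diagonal matrices $D=(D_1,\dots,D_L)$, let
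$$C_D:=W_{L+1}D_LW_L\cdots D_1W_1 .$$
If $F$ is a weak decoder, then for every $S$ with $|S|=s$ there is a $D$ with $C_DA_S=(I_n)_S$.

*Proof.* There are finitely many activation patterns. Hence one pattern $D$ occurs on a positive-measure set of recovered vectors $x\in\mathbb R^S$. On that set, $C_DAx-x$ is constant. A linear map that is constant on a set of positive measure is zero. ∎

## 4 Exact recovery from integer measurements

We first bound the number of Newton steps (Section 4.1) and remove the division from each step (Section 4.2). We then build the network (Section 4.3) and show that its depth is nearly optimal (Section 4.4).

### 4.1 Hessians are comparable

The loss $\ell(z):=\|y-Az\|^2$ has Hessian $2H_S$ on the support $S$. A bound on the ratio of these Hessians is a restricted isometry property.

**Assumption 6** (Hessian ratio). There is $\mu>0$ with $\mu I\preceq H_S\preceq2\mu I$ for all $|S|\le T+s$.

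**Lemma 7** (Informal version of Lemma 22). Under Assumption 6, $T$ greedy Newton steps reduce the residual to the noise level, however different the magnitudes of the entries of $x$ are.

### 4.2 Newton step without division

The Newton matrix $A_S^+$ has denominator $\det H_S$. However, $A_S$ is tall and has many other left inverses. We choose one that is close to $A_S^+$ and whose denominator does not depend on $S$.

**Assumption 8** (Rank of $A$). $A$ is an integer matrix of rank $m$ with entries in $[-n,n]$. For every $|S|\le T$ and every odd prime $p$, the matrix $A_S$ has full column rank modulo $p$.

**Lemma 9** (Informal version of Lemma 23). Under Assumptions 6 and 8, each $A_S$ with $|S|\le T$ has an exact left inverse $B_S\approx A_S^+$ with dyadic entries. A Boolean circuit of polynomial size and depth $s\cdot\mathrm{polylog}(n)$ computes $B_S$ from $S$.

### 4.3 Main result

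Computing $B_S$ once per step, in sequence, would cost depth about $s^2$. We therefore search for the support with the integer matrices
$$N_S:=\det(H_S)\,\Pi_S=\det(H_S)I-A_S\,\mathrm{adj}(H_S)A_S^\top,$$
which have circuits of polylogarithmic depth. The sets $S_t$ in Algorithm 1 do not depend on the estimates $z_t$, so all the matrices $B_{S_t}$ can be computed in parallel. We view $B_Sv$ as a vector of $\mathbb R^n$ supported on $S$.

**Algorithm 1** (Greedy Newton method). The input is $y$, with thresholds $\theta_1,\dots,\theta_T\in[1/2,1)$.

1. Set $S_0\leftarrow\emptyset$, $u_0\leftarrow y$ and $z_0\leftarrow0$.
2. For $t=1,\dots,T$:
   - $r_t\leftarrow\|A^\top u_{t-1}\|_\infty$. If $r_t=0$, return $z_{t-1}$.
   - $S_t\leftarrow S_{t-1}\cup\{i\}$, for the least $i$ with $|\langle a_i,u_{t-1}\rangle|>\theta_tr_t$.
   - $u_t\leftarrow N_{S_t}u_{t-1}$.
   - $z_t\leftarrow z_{t-1}+B_{S_t}(y-Az_{t-1})$.
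3. Return $z_T$.

The algorithm is discontinuous, so a network can follow it only away from its thresholds. We run many copies with random thresholds and take the coordinatewise median.

**Theorem 10** (Main result, informal version of Theorem 26). Let $A$ be a random integer matrix with $m\ge Cs\log(en/s)$. With probability at least $1-e^{-cm}$, a randomized polynomial-time algorithm outputs a bias-free ReLU network $F$ of size $\mathrm{poly}(n)$ and depth $s\cdot\mathrm{polylog}(n)$ such that
$$\|F(Ax+\nu)-x\|\le C\|\nu\|/\sqrt m$$
for all $s$-sparse $x\in\mathbb R^n$ and all $\nu\in\mathbb R^m$. In particular, $F$ is an exact decoder.

*Proof.* Combine Lemma 21 and Theorem 26. ∎

### 4.4 Depth is nearly optimal

**Theorem 11** (Informal version of Theorem 27). In the setting of Theorem 10, with probability at least $1-e^{-cm}$, every exact decoder of depth $L$ has width at least $e^{c\lfloor(s-1)/L\rfloor}$. Polynomial size therefore requires $L=\Omega(s/\log n)$. For Gaussian $A$, the width is almost surely at least $(n/m)^{\lfloor(s-1)/L\rfloor}$.

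## 5 Exact recovery from Gaussian measurements

The entries of a Gaussian matrix are almost surely algebraically independent over $\mathbb Q$. This is the only property used in this section.

### 5.1 Hardness at every depth

**Definition 12** (Arithmetic algorithm). An arithmetic algorithm reads $A$, may draw independent standard Gaussians, and has the constants $0$ and $1$. It performs $+,-,\times,\div$ and sign tests exactly, each in one step. It outputs a network whose parameters are among the values it holds.

This includes stochastic gradient descent on the squared loss, with Gaussian initialization and rational step sizes.

**Assumption 13** (Learning parity with noise over large fields). Let $p=p(n)$ be any sequence of primes with $\mathrm{poly}(n)$ bits. Let $M\in\mathbb F_p^{m\times(n-1)}$ be uniform, and let $v$ be uniform among the vectors with $s-1$ nonzero entries. Polynomial-size circuits distinguish $[M,Mv]$ from a uniform matrix only with advantage $o(1)$.

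Assumptions of this form are standard in cryptography, for example with $m=\lfloor n/2\rfloor$ and $s=n^{\Omega(1)}$ [IPS09, BCGI18].

**Theorem 14** (Informal version of Theorem 28). Under Assumption 13, no polynomial-time arithmetic algorithm outputs a weak decoder for Gaussian $A$ with positive probability.

### 5.2 An unconditional gap

The proof of Theorem 11 uses signals whose entries have very different magnitudes. For Gaussian matrices, a similar bound holds without such signals.

**Theorem 15** (Informal version of Theorem 29). For Gaussian $A$, almost surely, every weak decoder of depth $L$ and width $w$ satisfies $mn\,w^L\ge(\lfloor n/s\rfloor/m)^{s-1}$.

**Theorem 16** (Informal version of Theorem 30). Let $s\approx\log n/\log\log n$ and $m\approx\log^4n$. Consider signals with $s$ nonzero entries, of magnitudes in $[1,2]$. At depth $(\log\log n)^{O(1)}$, polynomial size suffices for exact recovery from random signs. Gaussian measurements require size $n^{\log n/(\log\log n)^{O(1)}}$.

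## 6 Related Work

**Networks for sparse recovery.** [CMR26] surveys the links between compressed sensing and deep learning. [BHK23] proves that one hidden layer fails even for $s=1$. [MCB25] approximates greedy solvers by differentiable networks. If one may design a sparse measurement matrix, median estimators such as [CCF02] already give small piecewise linear decoders. Theorem 11 shows that dense random matrices have no comparably shallow decoder.

**Greedy methods.** The support selection in Algorithm 1 is weak orthogonal matching pursuit. Its $O(s)$ iteration bound is known [Zha11, CDD17]. Lemma 22 follows Zhang's argument, and we include it for completeness.

**Exact computation with ReLU units.** [HS24] gives exact polynomial-size networks for maximum flow. See [Vir26] and its references for recent work on matching and other combinatorial problems. The flow and matching functions have integer slopes, so they do not raise the division problem of Section 4.2. Rounding at successive scales goes back to [FT87], and fixing random choices for all inputs to [Adl78, CKK+95]. We claim no novelty for these simulation devices.

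**Arithmetic tools.** Combining random rational solutions into an integral one is a technique of Diophantine system solving [MS99]. Ranks of random matrices modulo all primes are studied in [NP20]. The rational span used for Theorem 15 is related to the dimension measure of Shoup and Smolensky [SS97].

## 7 Conclusion

Polynomial-size ReLU networks achieve exact and stable sparse recovery from random signs, and the required depth is $s$ up to factors polylogarithmic in $n$. For Gaussian measurements, efficient arithmetic constructions are impossible under Assumption 13.

Our networks have large polynomial size and weights with polynomially many bits, so they are not a practical design. We also leave open whether Gaussian matrices have deep polynomial-size decoders whose weights cannot be computed efficiently.

# Appendix

**Roadmap.** Section A lists standard facts and verifies Assumptions 6 and 8. Section B analyzes the greedy steps, and Section C constructs $B_S$. Section D builds the network. Section E proves the depth bound, and Section F proves the results of Section 5.

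## A Preliminary

### A.1 Facts

**Fact 17** (see [KR90]). Sorting, iterated integer sums and products, division with remainder, and integer determinants have Boolean circuits of polynomial size and polylogarithmic depth in the input length. These circuits can be built in polynomial time.

**Fact 18** ([Odl88]). Over any field, let $v$ have $a$ independent coordinates, each taking any one value with probability at most $\beta<1$. Then $v$ lies in a fixed subspace of codimension $j$ with probability at most $\beta^j$, because on that subspace some $j$ coordinates are determined by the others. Hence $b\le a$ independent such vectors are linearly dependent with probability at most $\beta^{a-b}/(1-\beta)$.

**Fact 19.** Any $h$ linear forms on $\mathbb R^m$ take at most $(2h+1)^m$ sign patterns in $\{-,0,+\}^h$. This follows from the recursion $f(h,m)\le f(h-1,m)+2f(h-1,m-1)$ for the largest number of patterns.

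**Fact 20** ([FR13, Theorem 9.2]). Let $A$ have i.i.d. centered subgaussian entries of variance $\sigma^2$, and let $m\ge Ck\log(en/k)$. With probability at least $1-2e^{-cm}$, all $|S|\le k$ satisfy $\frac23m\sigma^2I\preceq H_S\preceq\frac43m\sigma^2I$.

### A.2 Random integer matrices

**Lemma 21.** If $A$ is a random integer matrix and $m\ge Cs\log(en/s)$, then with probability at least $1-e^{-cm}$:

- Part 1. Assumption 6 holds with $\mu=\frac23m\operatorname{Var}\xi$.
- Part 2. No hyperplane through the origin contains more than $(1-c)n$ columns.
- Part 3. Assumption 8 holds.

*Proof.* **Part 1** is Fact 20. Let $\beta:=1-\Pr[\xi=1]$. The values $1$ and $-1$ are equally likely, and are distinct in $\mathbb R$ and modulo every odd prime. So Fact 18 applies with this $\beta$ in all these fields.

**Part 2.** A fixed set of $\lceil(1-c)n\rceil$ columns has rank below $m$ with probability at most $\beta^{(1/2-c)n}/(1-\beta)$. For small $c$, a union bound over the $\binom n{\lfloor cn\rfloor}$ sets leaves an exponentially small probability.

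**Part 3.** The rank is $m$ by Part 2, and subgaussian tails give the bound on the entries. Fix $S$ with $|S|=T$, and let $\varepsilon:=\beta^{\lfloor m/2\rfloor-T}/(1-\beta)$. Except with probability $\varepsilon$, the first $\lfloor m/2\rfloor$ rows of $A_S$ have a nonzero $T\times T$ minor. If their entries lie in $[-n,n]$, this minor is at most $n^{2T}$ in absolute value. It therefore has at most $2T\log_2n$ prime divisors, and $A_S$ has full rank modulo all other primes.

Condition on these rows. For each odd prime divisor, the remaining rows have rank $T$ modulo that prime except with probability $\varepsilon$. Finally, $\binom nT(1+2T\log_2n)\varepsilon\le e^{-cm}$ for large $C$. ∎

## B Convergence of the greedy steps

In this section, we derive a descent inequality from the Hessian ratio and iterate it.

**Lemma 22.** If the following conditions hold

- Assumption 6 holds and $A$ has rank $m$,
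- $y=Ax+\nu$, where $x$ is $s$-sparse,
- $S$ is the last support in a run of Algorithm 1,

then $\|\Pi_Sy\|\le3\|\nu\|$.

*Proof.* The supports are nested, so $u_t$ is a positive multiple of $\Pi_{S_t}y$. If the algorithm stops early, then $\Pi_Sy=0$ because $A$ has rank $m$. Assume that it does not stop early, and rescale so that $\mu=1$. Let $\bar z_t$ minimize $\ell$ on $S_t$, and let $\rho_t:=\ell(\bar z_t)=\|\Pi_{S_t}y\|^2$.

**Descent.** Let $g:=A^\top\Pi_{S_t}y$, which vanishes on $S_t$. The next index $i$ has $|g_i|\ge\|g\|_\infty/2$, so
$$\rho_t-\rho_{t+1}\ge g_i^2/\|a_i\|^2\ge\|g\|_\infty^2/8.$$
Let $z$ be a restriction of $x$ with at most $k$ nonzero entries outside $S_t$, and put $d:=z-\bar z_t$. Then
$$\ell(z)=\rho_t-2\langle g,d\rangle+\|Ad\|^2\ge\rho_t-2\sqrt k\|g\|_\infty\|d\|+\|d\|^2\ge\rho_t-k\|g\|_\infty^2,$$
where the second step uses Cauchy–Schwarz and Assumption 6, and the third minimizes over $\|d\|$. Thus, for all $\lambda\ge\ell(z)$,
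$$\rho_{t+1}-\lambda\le\Big(1-\frac1{8k}\Big)(\rho_t-\lambda).\tag{1}$$

**One phase.** Start at time $t$, and let $\Omega:=\operatorname{supp}(x)\setminus S_t$. If $\Omega$ is empty, then $\rho_t\le\|\nu\|^2$ and we are done. Otherwise, let $x^j$ be the restriction of $x$ to $S_t$ and the $\min\{2^j-1,|\Omega|\}$ largest entries in $\Omega$. Put $q_j:=\|x-x^j\|^2$, so that $\ell(x^j)\le4q_j+2\|\nu\|^2$.

Let $J\ge1$ be least with $q_J\le q_{J-1}/50$, and put $q:=q_{J-1}$. Then $q_j\le50^{J-1-j}q$ for $j<J$. In particular $q>0$, so $|\Omega|\ge2^{J-1}$.

For $j=1,\dots,J$ in turn, apply (1) for $40\cdot2^j$ steps, with $z=x^j$ and $k=2^j$. Let $\epsilon_j$ be the positive part of $\rho-2\|\nu\|^2$ after stage $j$. Since $e^{-5}<1/100$, we have $\epsilon_0\le4q_0$ and $\epsilon_j\le4q_j+\epsilon_{j-1}/100$. Therefore
$$\epsilon_J\le4q_J+4\sum_{j<J}100^{j-J}q_j\le0.16q.$$
The phase ends at a time $t'\le t+160\cdot2^{J-1}$.

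Suppose it selects fewer than $2^{J-1}$ elements of $\Omega$. Then
$$\sqrt q\le\|x-\bar z_{t'}\|\le\sqrt{\rho_{t'}}+\|\nu\|\le0.4\sqrt q+(1+\sqrt2)\|\nu\|,$$
where the first step uses the definition of $q$, and the second uses Assumption 6. So $q\le25\|\nu\|^2$ and $\rho_{t'}\le6\|\nu\|^2$. This proves the claim, since $\rho$ is nonincreasing.

**Counting steps.** Every other phase spends at most $160$ steps per selected element of $\operatorname{supp}(x)$. Hence each phase starts by time $160(s-|\Omega|)$. It lasts at most $160|\Omega|$ steps, so it ends by time $T$. ∎

## C Dyadic Newton matrices

In this section, we construct the left inverses used in Algorithm 1.

**Lemma 23.** Under Assumptions 6 and 8, there is $q=\mathrm{poly}(n)$ with the following property. For each $t\le T$, a Boolean circuit of size $\mathrm{poly}(n)$ and depth $s\cdot\mathrm{polylog}(n)$ maps each $S$ of size $t$ to a matrix $B_S\in2^{-q}\mathbb Z^{t\times m}$ such that

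- Part 1. $B_SA_S=I$ and $\|B_S-A_S^+\|\le n^{-2}$.
- Part 2. $\|y-A_SB_Sy\|\le2\|\Pi_Sy\|$ for all $y$.

A randomized polynomial-time algorithm builds these circuits with probability at least $1-2^{-n}$.

*Proof.* **Coprime determinants.** Draw independent uniform matrices $R_1,\dots,R_k\in\{0,1\}^{T\times m}$. For a set $S$ of size $t$, keep only their first $t$ rows, and put $R_0:=A_S^\top$. The integers $d_j:=\det(R_jA_S)$ have at most $b=O(s\log n)$ bits, and $d_0>0$.

Fix $S$ and an odd prime $p$ dividing $d_0$. By Assumption 8, $v\mapsto v^\top A_S$ maps $\mathbb F_p^m$ onto $\mathbb F_p^t$. So row $i$ of $R_jA_S$ lies in the span of the earlier rows only if row $i$ of $R_j$ lies in a subspace of codimension at least $t-i+1$. By Fact 18, for $j\ge1$,
$$\Pr[p\nmid d_j]\ge\prod_{i\ge1}(1-2^{-i})>1/4.$$
There are at most $2^nb$ pairs $(S,p)$. Choose $k=O(n)$ with $2^nb(3/4)^k\le2^{-n}$. Then, with the stated probability, $\gcd(d_0,\dots,d_k)=2^\kappa$ for every $S$, where $\kappa=\kappa(S)\le b$.

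**A dyadic left inverse.** Run the extended Euclidean algorithm along a balanced binary tree with leaves $d_0,\dots,d_k$. Each node needs $O(b)$ divisions of $b$-bit integers. Multiplying the Bézout coefficients along the tree gives integers $c_j$ with $O(b\log n)$ bits and $\sum_jc_jd_j=2^\kappa$. Then
$$X:=2^{-\kappa}\sum_{j=0}^kc_j\,\mathrm{adj}(R_jA_S)R_j$$
satisfies $XA_S=I$ and $\|X\|\le2^{\mathrm{poly}(n)}$.

**Proof of Part 1.** Let $Y$ be $A_S^+$ with its entries rounded to multiples of $2^{-q'}$. Set
$$B_S:=Y+(I-YA_S)X.$$
Then $B_SA_S=I$ and $B_S-A_S^+=(Y-A_S^+)(I-A_SX)$. The latter has norm at most $n^{-2}$ for some $q'=\mathrm{poly}(n)$. Take $q=q'+b$. By Fact 17, the Euclidean algorithms have total depth $s\cdot\mathrm{polylog}(n)$, and all other operations have depth $\mathrm{polylog}(n)$.

**Proof of Part 2.** The matrix $I-A_SB_S$ vanishes on the range of $A_S$, so it equals $(I-A_SB_S)\Pi_S$. It also equals $\Pi_S-A_S(B_S-A_S^+)$, which has norm at most $2$ because $\|A\|\le n^2$. ∎

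## D Construction of the network

Section D.1 encodes bits relative to a scale. Section D.2 simulates one run of Algorithm 1, and Section D.3 combines the runs.

### D.1 Bits at a scale

Absolute values, pairwise minima and maxima, and the identity have bias-free networks of constant size. Given a computed value $r\ge0$, we hold a bit $b$ *at scale $r$* by holding the number $br$.

**Lemma 24.** Let $K=2^{\mathrm{poly}(n)}$ be fixed. Bias-free networks can do the following.

- Part 1. Evaluate a Boolean circuit on bits at scale $r$, with constant overhead in depth.
- Part 2. Move bits from scale $r$ to any scale $r'\in[0,Kr]$, in constant depth.
- Part 3. Compute $Mv$ in constant depth and polynomial size, if $\|v\|_\infty\le Kr$ and the $\mathrm{poly}(n)$ binary digits of $M$ are held at scale $r$.

If $r=0$, all outputs are zero.

*Proof.* For Part 1, NOT is $r-br$, AND is a minimum, and OR is a maximum. For Part 2, $br'=\min\{r',Kbr\}$. For Part 3, write $M_{ij}=\sum_l2^l(b^+_{ijl}-b^-_{ijl})$ and use
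$$bv_j=\max\{-Kbr,\min\{v_j,Kbr\}\}.\qquad∎$$

### D.2 One run

Let $Q:=10nT$, $\eta:=1/(2Q)$ and $\Theta:=\{1/2+j\eta:0\le j<Q\}$. A run with thresholds $\theta\in\Theta^T$ is *clean on $y$* if, in every round $t$, no $|\langle a_i,u_{t-1}\rangle|$ lies in the open interval $(\theta_tr_t,(\theta_t+\eta)r_t)$.

**Lemma 25.** Suppose Assumptions 6 and 8 hold, and fix the circuits of Lemma 23. For each $\theta\in\Theta^T$, there is a bias-free network of size $\mathrm{poly}(n)$ and depth $s\cdot\mathrm{polylog}(n)$ that agrees with Algorithm 1 whenever the run is clean. Its output is then $B_Sy$, where $S$ is the last support.

*Proof.* **Invariants.** We have $u_t=\gamma_t\Pi_{S_t}y$, where $\gamma_t=\prod_{j\le t}\det H_{S_j}\ge1$. So $u_t$ is orthogonal to the selected columns, and $|S_t|=t$. Since $z_{t-1}$ is supported on $S_t$, we have $B_{S_t}Az_{t-1}=z_{t-1}$, and hence $z_t=B_{S_t}y$. Here $B_\emptyset=0$.

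**Scales.** The integer matrix $AA^\top$ has determinant at least $1$ and norm at most $n^4$. Its least eigenvalue is therefore at least $n^{-4m}$, which gives $\|u_{t-1}\|\le n^{2m+1}r_t$. Also $\|N_S\|\le n^{4T}$, and Lemma 23 gives $\|y-Az_{t-1}\|\le2\|u_{t-1}\|$. Thus one $K=2^{\mathrm{poly}(n)}$, independent of $y$, satisfies
$$\max\{\|u_{t-1}\|_\infty,\ \|y-Az_{t-1}\|_\infty,\ r_{t+1}\}\le Kr_t.\tag{2}$$

**Supports.** In round $t$, compute $r_t$ in depth $O(\log n)$. In a clean run,
$$\min\{r_t,\ \eta^{-1}\phi(|\langle a_i,u_{t-1}\rangle|-\theta_tr_t)\}$$
is the outcome of the $i$-th threshold test, at scale $r_t$. Move the indicator bits of $S_{t-1}$ to that scale. A circuit of depth $\mathrm{polylog}(n)$ then computes $S_t$ and $N_{S_t}$, and Part 3 of Lemma 24 gives $u_t$. These uses of Lemma 24 are valid by (2).

**Estimates.** After the $T$ rounds, evaluate all the circuits for $B_{S_t}$ in parallel, each at its own scale $r_t$. Then perform the updates of $z_t$ in order. Each takes constant depth, by (2) and Lemma 24.

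If $r_t=0$, all later scales and increments are zero, so the network outputs $z_{t-1}$, as the algorithm does. The total depth is $s\cdot\mathrm{polylog}(n)$. ∎

### D.3 Main result

**Theorem 26.** Suppose Assumptions 6 and 8 hold. With probability at least $1-2^{1-n}$, a randomized polynomial-time algorithm outputs a bias-free network $F$ such that

- $F$ has size $\mathrm{poly}(n)$ and depth $s\cdot\mathrm{polylog}(n)$,
- its weights are rational, with $\mathrm{poly}(n)$ bits,
- $\|F(Ax+\nu)-x\|\le14\|\nu\|/\sqrt\mu$ for all $s$-sparse $x$ and all $\nu$.

*Proof.* Draw an odd number $R$ of threshold vectors independently and uniformly from $\Theta^T$. Let $F$ be the coordinatewise median of their networks from Lemma 25. A sorting network computes the median in depth $O(\log^2R)$.

**Most runs are clean on a fixed input.** Fix $y$ and $\theta_1,\dots,\theta_{t-1}$. The $Q$ possible intervals in round $t$ are disjoint, so at most $n$ of them contain one of the $n$ tested values. A random run is therefore clean with probability at least $1-nT/Q=0.9$.

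**Most runs are clean on every input.** For any $\theta$, the supports of the run and its cleanliness are determined by the signs of the linear forms
$$y\mapsto\langle a_i\pm\vartheta a_j,\Pi_Sy\rangle,\qquad i,j\in[n],\quad S\subseteq[n],\quad\vartheta\in\Theta\cup\{1\}.$$
Indeed, $|\alpha|-\vartheta|\alpha'|$ has the sign of $(\alpha-\vartheta\alpha')(\alpha+\vartheta\alpha')$. By Fact 19, these forms have $2^{O(mn)}$ sign patterns. For each pattern, Hoeffding's inequality shows that fewer than $3R/4$ runs are clean with probability at most $e^{-0.045R}$. Take $R=O(mn)$ large enough. Then, except with probability $2^{-n}$, every $y$ has at least $3R/4$ clean runs.

**Error of a clean run.** Let $y=Ax+\nu$, and let $z=B_Sy$ be the output of a clean run. Then
$$\sqrt\mu\|z-x\|\le\|y-Az\|+\|\nu\|\le2\|\Pi_Sy\|+\|\nu\|\le7\|\nu\|,$$
where the first step uses Assumption 6, the second uses Lemma 23, and the third uses Lemma 22.

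**Error of the median.** In each coordinate, at least $R/2$ runs have an error at least as large as that of the median. At least $R/4$ of these are clean. Summing over coordinates gives
$$\frac R4\|F(y)-x\|^2\le\sum_{\text{clean runs}}\|z-x\|^2\le49R\|\nu\|^2/\mu.\qquad∎$$

## E Lower bound on depth

In this section, we find a sparse signal near whose measurement a narrow network is affine.

**Theorem 27.** If the following conditions hold

- every hyperplane through the origin contains at most $\lambda n$ columns of $A$, where $0<\lambda<1$,
- $F$ is an exact decoder of depth $L$ and width $w$, with arbitrary real weights and biases,

then $w\ge\lambda^{-k}$, where $k=\lfloor(s-1)/L\rfloor$.

*Proof.* Suppose $w\lambda^k<1$. Start from $x=0$ and process the layers in order. Assume that the layers before $l$ are affine near $Ax$. Then so are the preactivations of layer $l$. Call a neuron of layer $l$ *critical* if its preactivation vanishes at $Ax$ and has nonzero gradient.

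Each such gradient is orthogonal to at most $\lambda n$ columns. By averaging, some column $a_j$ is orthogonal to the gradients of at most a $\lambda$ fraction of the critical neurons. Add to $x$ a nonzero multiple of $e_j$, so small that $Ax$ stays in the neighborhood and nonzero preactivations stay nonzero. The number of critical neurons is multiplied by at most $\lambda$. After $k$ such moves none remains, and layer $l$ is affine near $Ax$.

At the end, $x$ has at most $Lk\le s-1$ nonzero entries, and $F$ is affine near $Ax$ with some Jacobian $G$. Every vector $x+\epsilon e_j$ is $s$-sparse, so $Ga_j=e_j$ for all $j$. Then $GA=I_n$, which is impossible because $m<n$. ∎

Theorem 11 follows with $\lambda=1-c$ from Lemma 21. For Gaussian matrices we take $\lambda=m/n$, since almost surely any $m$ columns are independent.

## F Gaussian measurements

Section F.1 transfers Lemma 5 to finite fields. Section F.2 bounds the rational span of the slopes, and Section F.3 compares the two ensembles.

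### F.1 Reduction from learning parity with noise

**Theorem 28.** Suppose an arithmetic algorithm with at most $\tau$ steps outputs a weak decoder for Gaussian $A$ with positive probability. Then there is an integer polynomial $h(X,\zeta)$, computable with at most $5\tau$ ring operations, with the following properties. For all but at most $2^{5\tau}$ primes $p\ge2^{6\tau}$:

- Part 1. If $X\in\mathbb F_p^{m\times n}$ has $s$ linearly dependent columns, then $h(X,\zeta)=0$ for all $\zeta$.
- Part 2. For uniform $X$ and $\zeta$ over $\mathbb F_p$, we have $\Pr[h(X,\zeta)=0]\le2^{-\tau}$.

*Proof.* Choose a successful execution in which the entries of $A$ and the random draws are algebraically independent. Follow its branch with indeterminates $X$ and $\zeta$ in their place. Keep a numerator and a denominator for every value, at a cost of at most four ring operations per step. Let $h$ be the product of all the denominators. It is nonzero, and all the weights lie in the ring $\mathcal R:=\mathbb Z[X,\zeta,1/h]$.

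**Proof of Part 1.** Fix $S$ with $|S|=s$. Lemma 5 gives $C_DA_S=(I_n)_S$ in the chosen execution. The entries of $C_D$ are integer polynomials in the weights. By algebraic independence,
$$C_DX_S=(I_n)_S$$
is an identity in $\mathcal R$. Evaluation at a point over $\mathbb F_p$ with $h\ne0$ is a ring homomorphism from $\mathcal R$ to $\mathbb F_p$. At such a point, every $X_S$ therefore has a left inverse.

**Proof of Part 2.** By induction over the operations, $h$ has degree at most $2^{5\tau}$, and the absolute values of its coefficients sum to at most $2^{2^{5\tau}}$. So $h$ is the zero polynomial modulo at most $2^{5\tau}$ primes. For the other primes, the Schwartz–Zippel lemma bounds the probability by $2^{5\tau}/p\le2^{-\tau}$. ∎

To deduce Theorem 14, suppose $\tau=\mathrm{poly}(n)$, increasing it if necessary so that $\tau\ge n$. By the prime number theorem, there is an admissible prime with $O(\tau)$ bits. The matrix $[M,Mv]$ has $s$ dependent columns. Testing whether $h$ vanishes, with uniform $\zeta$, distinguishes it from a uniform matrix with advantage at least $1-2^{-\tau}$. This contradicts Assumption 13.

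### F.2 Rational span of the slopes

**Theorem 29.** If the following conditions hold

- the entries of $A$ are algebraically independent over $\mathbb Q$,
- $F$ is a weak decoder of depth $L$ and width $w$, with arbitrary real weights and biases,

then $mn\,w^L\ge(b/m)^{s-1}$, where $b=\lfloor n/s\rfloor$.

*Proof.* Let $V\subset\mathbb R$ be the $\mathbb Q$-span of the products of weights along input-output paths. Its dimension $P$ is at most $mn\,w^L$, and it contains the entries of every $C_D$. By Lemma 5, any $s-1$ columns are orthogonal to some nonzero $g\in V^m$: add one more index and take the corresponding row of $C_D$.

Choose $s-1$ disjoint blocks of $b$ columns. Let $\mathbb K_t$ be the field generated over $\mathbb Q$ by the entries of the first $t$ blocks. We construct an index $i_t$ in block $t$ and a $\mathbb K_t$-subspace $V_t\subset\mathbb R$ such that

- $\dim_{\mathbb K_t}V_t\le P(m/b)^t$,
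- every $g\in V^m$ orthogonal to $a_{i_1},\dots,a_{i_t}$ lies in $V_t^m$.

Start with $V_0=V$, and suppose $V_t$ is given.

**Choosing a column.** Adjoin the columns of block $t+1$ to the field, one at a time. The dimension of the span of $V_t$ over the current field never increases. So some column $a$ lowers it by $\Delta\le(\dim V_t)/b$. Let $i_{t+1}$ be its index. Let $\mathbb K$ be the field just before $a$ is adjoined, and put $\mathbb K':=\mathbb K(a)$ and $U:=\operatorname{span}_{\mathbb K}V_t$. The multiplication map
$$\mathbb K'\otimes_{\mathbb K}U\to\mathbb R$$
then has a kernel of dimension $\Delta$ over $\mathbb K'$.

**Shrinking the space.** Write $a=(\alpha_1,\dots,\alpha_m)$. Each $g\in U^m$ orthogonal to $a$ gives an element $\hat g:=\sum_j\alpha_j\otimes g_j$ of this kernel. Choose at most $\Delta$ such vectors whose elements span all the $\hat g$ over $\mathbb K'$. Let $U'$ be the $\mathbb K$-span of the coordinates of the chosen vectors, so that $\dim U'\le m\Delta$.

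Every $\hat g$ lies in $\mathbb K'\otimes U'$. Hence $\sum_j\alpha_j\otimes(g_j+U')=0$ in $\mathbb K'\otimes(U/U')$. The $\alpha_j$ are linearly independent over $\mathbb K$, so every $g_j$ lies in $U'$. Set $V_{t+1}:=\operatorname{span}_{\mathbb K_{t+1}}U'$, which has both required properties.

Finally, $V_{s-1}\ne0$ by the first paragraph. Therefore $P(m/b)^{s-1}\ge1$. ∎

### F.3 Separation of the ensembles

**Theorem 30.** Let $s=\lfloor\log n/\log\log n\rfloor$ and $m=\lceil\log^4n\rceil$. Let $\mathcal X$ be the set of vectors with exactly $s$ nonzero entries, all of magnitude in $[1,2]$.

- Part 1. For a random sign matrix, with probability $1-o(1)$, a network of size $\mathrm{poly}(n)$ and depth $(\log\log n)^{O(1)}$ recovers all of $\mathcal X$ exactly.
- Part 2. For a Gaussian matrix, almost surely, every network of depth $L$ that does so has width at least $n^{(1-o(1))s/L}$.

*Proof.* **Proof of Part 1.** By Hoeffding's inequality, with probability $1-o(1)$ we have $|\langle a_i,a_j\rangle|\le m/(6s)$ for all $i\ne j$. For $y=Ax$ with $x\in\mathcal X$, this gives $|\langle a_i,y\rangle/m-x_i|\le1/3$. So
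$$b_i:=\min\{1,\phi(3|\langle a_i,y\rangle|/m-1)\}$$
is the indicator of the support $S$.

For integers $v$ and $d$, we have $\mathbf 1[v=d]=\phi(1-|v-d|)$. In constant depth we therefore obtain the bits $E_{ik}:=\min\{b_i,\mathbf 1[\sum_{j\le i}b_j=k]\}$ for $k\le s$, and with them $A_S=AE$. This matrix has $\mathrm{polylog}(n)$ bits. By Fact 17, a circuit of depth $(\log\log n)^{O(1)}$ computes $\det H_S$ and $\mathrm{adj}(H_S)A_S^\top$.

Diagonal dominance and Hadamard's inequality give $1\le\det H_S\le m^s=n^{O(1)}$. Hence the Newton step can be written with polynomially many terms:
$$x=E\sum_{d=1}^{m^s}\frac1d\,\mathbf 1[\det H_S=d]\;\mathrm{adj}(H_S)A_S^\top y .$$
Each $1/d$ is a fixed weight, and all values are bounded by $\mathrm{poly}(n)$. Lemma 24 at scale $1$ evaluates this expression in constant additional depth.

**Proof of Part 2.** Such a network is a weak decoder. Apply Theorem 29, noting that $sm=n^{o(1)}$ and $s\to\infty$. ∎
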